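# The Implicit Bias of Newton's Method for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, Newton's method for logistic regression (iteratively reweighted least squares) sends its iterates to infinity. We determine the direction in which they go. With standard backtracking and any step size up to the usual unit step, the iterates approach a straight line exponentially fast, and the direction of that line solves a linear program. Started at the origin with a small enough constant step, the method exactly maximizes the ratio of the smallest margin to the average margin. How small the step must be depends on the data: for each fixed step size, there are four points in the plane on which the ratio is an arbitrarily small fraction of its maximum. The convergence results need no general position assumption, and they cover multiclass problems and partly separable data.

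## 1 Introduction

Newton's method is the classical solver for logistic regression. For this model it coincides with iteratively reweighted least squares, Fisher scoring and natural gradient descent. On separable data the risk has no minimizer, so the choice of solver decides which classifier is learned. Gradient descent selects the Euclidean maximum margin classifier (Soudry et al., 2018), and similar descriptions are now known for many first-order methods. Newton's method is invariant under invertible linear changes of the features, so no fixed norm on the weights can describe its choice. To our knowledge, its limit has been identified only in continuous time and for linearly independent examples (Kerekes et al., 2021).

We show that the relevant notion of margin is the smallest margin divided by the average margin. The reason is visible in continuous time, where the Newton flow shrinks the gradient without turning it. At the origin, the negative gradient points along the mean of the signed examples $z_i$. Late in training, it points along a nonnegative combination of the examples of least margin. Equality of these two directions is the optimality condition of the linear program

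$$
\text{minimize}\quad \frac1n\sum_{i=1}^n\langle z_i,u\rangle\qquad\text{subject to}\quad \langle z_i,u\rangle\ge1\ \text{ for all } i. \tag{1.1}
$$

The actual algorithm takes infinitely many steps of nonvanishing length, and each of them can turn the gradient. We prove that with step size $\nu$ the total turn is $O(\nu)$. The algorithm therefore solves a version of (1.1) in which the examples are reweighted. A small perturbation of a linear objective creates no new optimal vertices, so a small constant step solves (1.1) exactly.

### 1.1 Outline

Section 2 defines the loss and the algorithm, and shows that the risk converges linearly.

Section 3 treats separable data. It first describes the iterates for every step size, then proves margin maximization for small steps. It ends with an example showing that no one step size maximizes the margin on all datasets.

Section 4 extends the convergence results to every dataset on which the risk has no minimizer. Section 5 lists what remains open. Proofs are in the appendices.

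### 1.2 Related Work

Soudry et al. (2018) identified the implicit bias of gradient descent and asked about other optimization methods. Answers have been given for steepest descent (Gunasekar et al., 2018), Adam (Zhang et al., 2024; Fan and Szepesvári, 2026), and spectral descent and Muon (Fan et al., 2025). Ji and Telgarsky (2019) treat gradient descent on partly separable data. Each of these limits maximizes a margin with respect to a fixed norm.

The closest work is that of Kerekes et al. (2021) on natural gradient flow. They point out the invariance mentioned above, and show that for linearly independent examples the logits grow along the label vector. That case is special because all margins can then be made equal. Theorem 3.2 recovers their limit for the discrete algorithm and removes the independence assumption. In statistics, the datasets without a maximum likelihood estimate and their cones of divergent directions are well understood (Albert and Anderson, 1984; Geyer, 2009). Our question is which direction in the cone the solver takes.

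Two classical facts underlie the continuous-time picture. The Newton flow preserves the direction of the gradient (see Smale, 1976). The exponential penalty path of a linear program converges to a lexicographic center of the optimal face (Cominetti and San Martín, 1994). The discrete iterates do not lie on such a path, and our proofs analyze them directly.

We use several tools from the analysis of boosting. Telgarsky (2012) splits a dataset into a hard core and a separable remainder, and bounds suboptimality through the distance to a dual polyhedron. Telgarsky (2013) shows that scaled-down steps give approximately maximal $\ell_1$ margins. From that paper we take the comparison of the logistic loss with the exponential loss in the tail, and the practice of measuring margins off the hard core. We also use the fact that weighted least squares solutions are bounded independently of the weights (Stewart, 1989; Ben-Tal and Teboulle, 1990).

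## 2 Algorithm and Notation

### 2.1 The Loss

Let $(x_j,y_j)_{j\le m}$ be a sample with $k\ge2$ classes, and let $\phi(x,y)\in\mathbb R^d$ be a feature map. Each example $j$ and each wrong label $y$ give a *row* $z_i=\phi(x_j,y_j)-\phi(x_j,y)$. Let $G_j$ index the rows of example $j$, and let $Z$ be the matrix of all $n=m(k-1)$ rows. The empirical risk and its suboptimality are

$$
\mathcal L(w)=\sum_{j=1}^m\ln\Big(1+\sum_{i\in G_j}e^{-\langle z_i,w\rangle}\Big),\qquad \Gamma(w)=\mathcal L(w)-\inf\mathcal L .
$$

Binary logistic regression with labels $\pm1$ has the single row $z_j=y_jx_j$ per example. We call $\langle z_i,w\rangle$ the margin of $w$ on row $i$.

We assume that the rows span $\mathbb R^d$. This loses nothing, since Newton's method with a pseudoinverse moves only within their span. We also assume throughout that $\mathcal L$ has no minimizer.

### 2.2 Algorithm

The Newton direction and the squared Newton decrement are

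$$
\Delta(w)=-\nabla^2\mathcal L(w)^{-1}\nabla\mathcal L(w),\qquad D(w)=-\langle\nabla\mathcal L(w),\Delta(w)\rangle .
$$

> **Algorithm 1.** Given $w_0\in\mathbb R^d$ and a step size $\nu\in(0,1]$, repeat for $t=0,1,\dots$
>
> 1. Let $\alpha_t$ be the largest $\alpha\in\{\nu,\nu/2,\nu/4,\dots\}$ such that $\mathcal L(w_t+\alpha\Delta(w_t))\le\mathcal L(w_t)-\alpha D(w_t)/4$.
> 2. Set $w_{t+1}=w_t+\alpha_t\Delta(w_t)$.

The textbook method has $\nu=1$. Write $\tau_t=\sum_{l<t}\alpha_l$.

**Proposition 2.1.** *There is a constant $K$, depending only on the data and on an upper bound for $\mathcal L(w_0)$, such that*

$$
\nu/K\le\alpha_t\le\nu\qquad\text{and}\qquad\Gamma(w_t)\le\Gamma(w_0)e^{-\tau_t/K}.
$$

*If $\nu\le1/K$, then $\alpha_t=\nu$ for all $t$. There is also $\Gamma_*>0$, depending only on the data, such that $\alpha_t=\nu$ whenever $\Gamma(w_t)\le\Gamma_*$.*

Backtracking thus occurs only finitely often. Moreover, if the plain iteration $w_{t+1}=w_t+\nu\Delta(w_t)$ drives the risk to its infimum, then it agrees with Algorithm 1 from some time on. Our results for arbitrary $w_0$ then apply to it as well.

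## 3 The Separable Case

In this section the polyhedron

$$
P=\{u:\langle z_i,u\rangle\ge1\text{ for all }i\}
$$

is assumed to be nonempty.

### 3.1 Convergence of the Iterates

**Definition 3.1.** The *center* of a bounded face $F$ of $P$ is the point of $F$ whose margins, sorted in increasing order, are lexicographically largest.

The center is unique, as for the nucleolus of a game (Schmeidler, 1969). The center of a vertex is the vertex itself.

**Theorem 3.2.** *Let the data be separable, and let $w_0\in\mathbb R^d$ and $\nu\in(0,1]$ be arbitrary. There are $\bar u,\hat w\in\mathbb R^d$ and $\epsilon>0$ such that*

$$
w_t=\nu t\,\bar u+\hat w+O(e^{-\epsilon t}).
$$

*The normalized negative gradients converge to a vector $\sum_i\beta_iz_i$ with every $\beta_i>0$. The minimizers of $\sum_i\beta_i\langle z_i,u\rangle$ over $P$ form a bounded face, and $\bar u$ is its center.*

So each dataset has only finitely many possible limit directions, over all starting points and step sizes. If the rows are linearly independent, the only bounded face is the solution of $Zu=\mathbf 1$. In the binary case this is the least squares fit to the labels.

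In general the limit depends on the starting point, which is not so for gradient descent.

**Proposition 3.3.** *For every vertex $u$ of $P$, there is a nonempty open set of starting points from which $\bar u=u$ for all $\nu\in(0,1]$.*

### 3.2 Margin Maximization

Define the *relative margin* and its maximum by

$$
\mathcal M(w)=\frac{\min_i\langle z_i,w\rangle}{\frac1n\sum_i|\langle z_i,w\rangle|},\qquad\gamma=\max_{w\ne0}\mathcal M(w).
$$

The relative margin depends only on the predictions, so it has the same invariance as Newton's method. Its maximizers are the positive multiples of the solutions of (1.1), and the value of (1.1) is $1/\gamma$.

**Theorem 3.4.** *Let the data be separable and let $w_0=0$. There are $K<\infty$ and $\nu_0>0$, depending only on the data, such that*

$$
\mathcal M(\bar u)\ge(1-K\nu)\gamma\quad\text{for all }\nu\in(0,1],\qquad\mathcal M(\bar u)=\gamma\quad\text{for all }\nu\le\nu_0 .
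$$

*For each fixed $\nu$, we have $\mathcal M(w_t)=\mathcal M(\bar u)+O(1/t)$.*

For the exponential loss, the approximate bound has a short proof with explicit constants. Let $\chi=\max_I\|ZZ_I^{-1}\mathbf 1\|_\infty$, where $Z_I$ ranges over the invertible $d\times d$ submatrices of $Z$.

**Proposition 3.5.** *Let the data be separable. Run Newton's method on $\sum_ie^{-\langle z_i,w\rangle}$ from $w_0=0$ with constant step $\nu\le1/(2\chi)$, and put $\gamma'=(1-\chi\nu)\gamma$. Whenever $\nu t>\ln(n/\gamma')$,*

$$
\mathcal M(w_t)\ge\gamma'\Big(1-\frac{1+\ln(n/\gamma')}{1+\nu t}\Big).
$$

### 3.3 Discussion

The constants $K$ and $\nu_0$ in Theorem 3.4 cannot be chosen in terms of the sample size and the dimension alone.

**Theorem 3.6.** *For every $\nu\in(0,1]$ and $\theta\in(0,1)$, there is a separable binary dataset of four points in $\mathbb R^2$ on which Algorithm 1, started at $0$, never backtracks and has $\mathcal M(\bar u)\le2\theta\gamma$.*

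In particular, the unit step iteration can converge in risk while retaining an arbitrarily small fraction of the best relative margin. In the example, one coordinate carries two points of very different lengths. The method stalls for many iterations between fitting the long point and fitting the short one, and the delay inflates the weight of that coordinate in the limiting linear program. Some reweighting in Theorem 3.2 is therefore unavoidable.

## 4 The General Case

The risk can fail to have a minimizer even when the data are not separable. This happens, for instance, when an indicator feature occurs in only one class.

**Definition 4.1.** The *hard core* $H$ is the set of rows $i$ such that $\langle z_i,u\rangle=0$ whenever $Zu\ge0$. Let $V=\operatorname{span}\{z_i:i\in H\}$, and let $Q$ be the orthogonal projection onto $V^\perp$.

Tucker's (1956) theorem gives vectors $u$ and $a\ge0$ with $Zu\ge0$, $Z^\top a=0$ and $Zu+a>0$. It follows that some strictly positive combination of the rows in $H$ vanishes, and that

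$$
P=\{u\in V^\perp:\langle z_i,u\rangle\ge1\text{ for all }i\notin H\}
$$

is nonempty. The complement $H^c$ is nonempty because $\mathcal L$ has no minimizer. Define centers of faces, $\mathcal M$ and $\gamma$ as in Section 3, using only the rows in $H^c$ and only vectors in $V^\perp$.

**Theorem 4.2.** *Let the data be any sample on which $\mathcal L$ has no minimizer.*

1. *For every $w_0$ and $\nu\in(0,1]$, there are $\bar u$, $\hat w$ and $\epsilon>0$ with $w_t=\nu t\,\bar u+\hat w+O(e^{-\epsilon t})$. The normalized vectors $-Q\nabla\mathcal L(w_t)$ converge to $\sum_{i\notin H}\beta_iQz_i$ with every $\beta_i>0$. The minimizers of $\sum_{i\notin H}\beta_i\langle z_i,u\rangle$ over $P$ form a bounded face, and $\bar u$ is its center.*
2. *Let $w_0=0$. There are $K$ and $\nu_0>0$, depending only on the data, such that $\mathcal M(\bar u)\ge(1-K\nu)\gamma$ for all $\nu$, and $\mathcal M(\bar u)=\gamma$ for $\nu\le\nu_0$. For fixed $\nu$, we have $\mathcal M(Qw_t)=\mathcal M(\bar u)+O(1/t)$.*

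Theorems 3.2 and 3.4 are the case $H=\emptyset$.

The proof has two stages. The first shows that the gradient turns by a finite amount in total (Lemma C.1). A Newton step solves a weighted least squares problem, and the turn it causes is controlled by the squared residual of that problem. The current iterate, rescaled, is already a good solution, which makes the squared residual $O(\tau_t^{-2})$.

This settles the direction when the limiting linear program has a unique solution. Otherwise, motion along the optimal face is governed by rows of exponentially smaller weight. The second stage shows that on these rows the iteration behaves like Newton's method with a negative step (Lemma C.3). Any imbalance among them that is not exponentially small would then grow too fast to be consistent with their rate of decay. The resulting balance conditions identify the center of the face.

## 5 Discussion

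For the logistic loss, the constants $K$ and $\nu_0$ depend on polyhedral condition numbers of the data. Theorem 3.6 shows that some dependence on conditioning is necessary. Their size on random data remains open.

For large steps, Theorem 4.2 identifies the selected face through the limit of the gradient. It gives no formula for that face in terms of the data alone.

Finally, the proof uses the exact Newton equation. It does not cover quasi-Newton methods or Gauss–Newton methods for nonlinear models.

## References

- A. Albert and J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 71, 1984.
- A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 139, 1990.
- R. Cominetti and J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Programming*, 67, 1994.
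- C. Fan, M. Schmidt and C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. arXiv:2502.04664, 2025.
- C. Fan and C. Szepesvári. On the two faces of Adam in separable linear classification. arXiv:2609.33904, 2026.
- C. J. Geyer. Likelihood inference in exponential families and directions of recession. *Electron. J. Statist.*, 3, 2009.
- S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.
- Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.
- A. Kerekes, A. Mészáros and F. Huszár. Depth without the magic: inductive bias of natural gradient descent. arXiv preprint, 2021.
- E. Kohlberg. On the nucleolus of a characteristic function game. *SIAM J. Appl. Math.*, 20, 1971.
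- D. Schmeidler. The nucleolus of a characteristic function game. *SIAM J. Appl. Math.*, 17, 1969.
- S. Smale. A convergent process of price adjustment and global Newton methods. *J. Math. Econom.*, 3, 1976.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.
- G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112, 1989.
- M. Telgarsky. A primal-dual convergence analysis of boosting. *JMLR*, 13, 2012.
- M. Telgarsky. Margins, shrinkage, and boosting. *ICML*, 2013.
- A. W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, 1956.
- C. Zhang, D. Zou and Y. Cao. The implicit bias of Adam on separable data. arXiv:2406.10650, 2024.

## A Deferred Material from Section 2

We use the notation of Section 4. Unless stated otherwise, $K\ge1$ is a constant that may change from line to line and depends only on the data and on an upper bound for $\mathcal L(w_0)$. It does not depend on $\nu$. In this appendix, $O(\cdot)$ hides such a constant, and $w$ is any point with $\mathcal L(w)\le\mathcal L(w_0)$. Products and exponentials of vectors are taken coordinatewise.

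We will use Hoffman's (1952) bound. For each matrix $A$ there is a constant $K_A$ such that, whenever $\{\pi:A\pi\le b\}$ is nonempty, every $\tilde\pi$ lies within $\ell_1$ distance $K_A\|(A\tilde\pi-b)_+\|_1$ of it. The constant does not depend on $b$.

**Lemma A.1.** *Let $B$ have rows $b_i$ and full column rank. For positive weights $\omega$, let $\mathrm{LS}_\omega(h)$ minimize $\sum_i\omega_i(h_i-\langle b_i,u\rangle)^2$ over $u$. With $K$ depending only on $B$,*

$$
\|\mathrm{LS}_\omega(h)\|\le K\|h\|,\qquad\|\mathrm{LS}_\omega(h)-\mathrm{LS}_{\omega'}(h)\|\le K\|h\|\,\|\ln\omega-\ln\omega'\|.
$$

*Proof.* By Cramer's rule and the Cauchy–Binet formula, $\mathrm{LS}_\omega(h)$ is the average of the points $B_I^{-1}h_I$ over the invertible square submatrices $B_I$, with coefficients proportional to $\det(B_I)^2\prod_{i\in I}\omega_i$ (Ben-Tal and Teboulle, 1990). The normalized coefficients are Lipschitz functions of $\ln\omega$. ∎

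Adjoin to each $G_j$ an index $o_j$ for the correct label, with $z_{o_j}=0$, and call the result $\bar G_j$. Let $p_i=p_i(w)\propto e^{-\langle z_i,w\rangle}$ be the model's probabilities on $\bar G_j$. Write $\mathbb E_j$ and $\operatorname{Var}_j$ for mean and variance under them. Put

$$
s_i=\langle z_i,\Delta\rangle,\qquad r_i=1-s_i+\mathbb E_js\quad(i\in\bar G_j),\qquad\sigma=\sum_{i\in H^c}p_i .
$$

Here $H^c$ contains only original rows. We have $-\nabla\mathcal L=\sum_ip_iz_i$ and $\nabla^2\mathcal L\,\Delta=\sum_ip_i(1-r_i)z_i$. The Newton equation is therefore

$$
\sum_ip_ir_iz_i=0, \tag{A.1}
$$

and the squared decrement is

$$
D=\sum_j\operatorname{Var}_js=\sum_ip_i(1-r_i)^2=\sum_j\sum_{\{i,i'\}\subseteq\bar G_j}p_ip_{i'}(s_i-s_{i'})^2. \tag{A.2}
$$

**Lemma A.2.**

*(a) We have $\|(I-Q)w\|\le K$ and $\|\Delta\|\le K$. Also $p_i\ge1/K$ for $i\in H$ and for $i=o_j$.*

*(b) Both $\|(I-Q)\Delta\|$ and $|\mathbb E_js|$ are at most $K\sqrt D$.*

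*(c) There is $\bar v\in V$, depending only on the data, with $\sigma+\|(I-Q)w-\bar v\|^2/K\le\Gamma$.*

*(d) For $\alpha\in[0,1]$, we have $p_i(w+\alpha\Delta)=p_i\,e^{\alpha(r_i-1)-\eta_i}$, where $0\le\eta_i\le K\alpha^2D$.*

*Proof.* (a) We have $p_{o_j}\ge e^{-\mathcal L(w)}$, and every margin is at least $-\mathcal L(w)$. A positive combination of the rows in $H$ vanishes, so their margins are also bounded above. This bounds $(I-Q)w$, and bounds $p_i$ from below on $H$.

The vector $\Delta$ minimizes $\sum_j(\operatorname{Var}_js-2\mathbb E_js)$. Up to an additive constant, this equals

$$
\sum_j\Big[\sum_{i\in G_j}p_{o_j}p_i\,(s_i-1/p_{o_j})^2+\sum_{\{i,i'\}\subseteq G_j}p_ip_{i'}(s_i-s_{i'})^2\Big].
$$

This is a weighted least squares problem with a fixed matrix and bounded targets, so Lemma A.1 bounds $\Delta$.

(b) By (A.2), $\operatorname{Var}_js\ge p_{o_j}\sum_{i\in G_j}p_is_i^2\ge p_{o_j}(\mathbb E_js)^2$. With (a), this bounds $|\mathbb E_js|$, and $|s_i|$ for $i\in H$, by $K\sqrt D$. The rows in $H$ span $V$.

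(c) Let $\mathcal L_H$ be the risk with the rows in $H^c$ deleted. It depends only on $(I-Q)w$. On $V$ it has a positive definite Hessian and, as in (a), bounded sublevel sets. So it has a minimizer $\bar v\in V$, and grows at least quadratically from $\bar v$ on bounded subsets of $V$. Moving from $\bar v$ along a vector of $P$ shows that $\inf\mathcal L=\mathcal L_H(\bar v)$. Finally,

$$
\mathcal L(w)-\mathcal L_H(w)=-\sum_j\ln\Big(1-\sum_{i\in G_j\setminus H}p_i\Big)\ge\sigma .
$$

(d) The identity holds with $\eta_i=\ln\mathbb E_je^{-\alpha(s-\mathbb E_js)}$ for $i\in\bar G_j$. This is nonnegative by Jensen's inequality. It is at most $K\alpha^2\operatorname{Var}_js$ because $s$ is bounded. ∎

**Lemma A.3.** *We have $D/K\le\Gamma\le KD$.*

*Proof.* Let $\varphi(\alpha)=\mathcal L(w+\alpha\Delta)$. Then $\varphi''(\alpha)$ is the last expression in (A.2), with $p$ evaluated at $w+\alpha\Delta$ and $s$ held fixed. By Lemma A.2, it is at most $KD$ on $[0,1]$. Hence

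$$
\varphi(\alpha)\le\varphi(0)-\alpha D+K\alpha^2D. \tag{A.3}
$$

Taking $\alpha=1/(2K)$ proves the first inequality.

For the second, put $\tilde\pi_i=p_ir_i$. This vector sums to $1$ on each $\bar G_j$ and satisfies $\sum_i\tilde\pi_iz_i=0$. Its negative part has total mass at most $D$, since $-r\le(1-r)^2$. Consider the system

$$
\sum_i\pi_iz_i=0,\qquad\sum_{i\in\bar G_j}\pi_i=1\ \ (j\le m),\qquad\pi\ge0,\qquad\pi_i\le(\tilde\pi_i)_+\ \text{ for every original row }i.
$$

The point masses on the indices $o_j$ solve it. By Hoffman's bound, it has a solution $\pi$ with $\|\pi-\tilde\pi\|_1\le KD$.

We also have $|\pi_i-\tilde\pi_i|\le Kp_i$ for all $i$. For original rows this follows from $|\pi_i-\tilde\pi_i|\le|\tilde\pi_i|$, and for $i=o_j$ it follows from $p_i\ge1/K$. Therefore

$$
\sum_i\frac{(\pi_i-p_i)^2}{p_i}\le2D+2K\|\pi-\tilde\pi\|_1=O(D).
$$

Since $\sum_i\pi_iz_i=0$, every $w'$ satisfies $\mathcal L(w')=-\sum_i\pi_i\ln p_i(w')\ge-\sum_i\pi_i\ln\pi_i$. Thus

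$$
\Gamma\le\sum_i\pi_i\ln\frac{\pi_i}{p_i}\le\sum_i\frac{(\pi_i-p_i)^2}{p_i}=O(D).\qquad∎
$$

Let $q_i=p_i/\sigma$ for $i\in H^c$, and define the mean squared residual $\rho=\sum_{i\in H^c}q_ir_i^2$.

**Lemma A.4.** *We have $\rho\le K/\ln^2(2+1/\Gamma)$.*

*Proof.* Applying $Q$ to (A.1) and using Lemma A.2(b) gives

$$
\sum_{i\in H^c}q_ir_iQz_i=0,\qquad r_i=1-\langle Qz_i,Q\Delta\rangle+O(\sqrt D). \tag{A.4}
$$

So for every $u\in V^\perp$ we have $\rho=\sum_iq_ir_i\big(1-\langle z_i,u\rangle+O(\sqrt D)\big)$. By the Cauchy–Schwarz inequality,

$$
\rho\le2\sum_{i\in H^c}q_i(1-\langle z_i,u\rangle)^2+KD .
$$

Since $\rho$ is bounded, we may assume $\Gamma\le1/2$, and hence $\sigma\le1/2$. Take $u=Qw/\ln(1/\sigma)$. By Lemma A.2(a),

$$
\langle z_i,Qw\rangle=\ln(1/\sigma)+\ln(1/q_i)+O(1).
$$

The function $q\ln^2q$ is bounded on $(0,1]$, so $\rho\le K/\ln^2(1/\sigma)+KD$. Now use $\sigma\le\Gamma$ and $D\le K\Gamma$. ∎

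*Proof of Proposition 2.1.* By (A.3), the line search accepts every $\alpha\le1/K$, after enlarging $K$. This gives the bounds on $\alpha_t$ and the claim for small $\nu$. The acceptance condition and Lemma A.3 give $\Gamma(w_{t+1})\le(1-\alpha_t/K)\Gamma(w_t)$, which proves the rate.

For the last claim, use the constants of the sublevel set $\{\Gamma\le1\}$, and bound $\varphi''(\alpha)$ pair by pair as in (A.2). The rows $i\in H^c$ with $r_i>1$ have total probability at most $\rho\sigma\le K\rho D$. Pairs containing such a row thus contribute at most $K\rho D$. Every other index has $r_i-1\le K\sqrt D$, by Lemma A.2(b). Lemma A.2(d) then gives

$$
\varphi''(\alpha)\le\big(e^{K\sqrt D}+K\rho\big)D\qquad(0\le\alpha\le1).
$$

By Lemmas A.3 and A.4, this is at most $3D/2$ once $\Gamma$ is small enough. In that case $\varphi(\alpha)\le\varphi(0)-\alpha D/4$ for all $\alpha\in[0,1]$. ∎

## B Deferred Material from Section 3

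Theorems 3.2 and 3.4 follow from Theorem 4.2. Its proof, in Appendix C, does not use this appendix.

*Proof of Proposition 3.3.* Let $S$ be the set of rows with $\langle z_i,u\rangle=1$. These rows span $\mathbb R^d$. Take $w_0=\lambda u+v$ with $\|v\|<1$. As $\lambda\to\infty$, uniformly in $v$, we have $\Gamma(w_0)\to0$ and

$$
-e^\lambda\nabla\mathcal L(w_0)=\sum_{i\in S}e^{-\langle z_i,v\rangle}z_i+o(1).
$$

By Lemma C.1, the vector $e^\lambda c_\infty$ has the same expansion, uniformly in $\nu$. For large $\lambda$ it is therefore a strictly positive combination of the rows in $S$. The only minimizer of $\langle c_\infty,\cdot\rangle$ over $P$ is then $u$, and Theorem 3.2 gives $\bar u=u$. ∎

*Proof of Proposition 3.5.* Put $\omega_t=\exp(\nu t\mathbf 1-Zw_t)$. The Newton direction is $\mathrm{LS}_{\omega_t}(\mathbf 1)$, and its residual $r=\mathbf 1-Z\,\mathrm{LS}_{\omega_t}(\mathbf 1)$ satisfies

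$$
\omega_{t+1}=\omega_te^{\nu r},\qquad Z^\top(\omega_tr)=0,\qquad\sum_i\omega_{t,i}r_i=\sum_i\omega_{t,i}r_i^2 .
$$

The proof of Lemma A.1 gives $|r_i|\le1+\chi\le2\chi$, so $|\nu r_i|\le1$. Hence $g_t=\omega_t(e^{\nu r}-1-\nu r)$ is nonnegative, and

$$
\|g_t\|_1\le\nu^2\sum_i\omega_{t,i}r_i^2\le\nu\big(\|\omega_{t+1}\|_1-\|\omega_t\|_1\big).
$$

Summing over the first $t$ steps gives $Z^\top\omega_t=Z^\top(\mathbf 1+g)$, where $g\ge0$ and $\|g\|_1\le\nu\|\omega_t\|_1$.

Let $u^*$ be an optimal vertex of (1.1). Its margins lie in $[1,\chi]$ and sum to $n/\gamma$. Thus

$$
\|\omega_t\|_1\le\langle Z^\top\omega_t,u^*\rangle\le n/\gamma+\chi\nu\|\omega_t\|_1 .
$$

So $\|\omega_t\|_1\le n/\gamma'$, and every margin of $w_t$ is at least $\nu t-\ln(n/\gamma')>0$. The sum of the margins is at most

$$
\langle\mathbf 1+g,Zw_t\rangle=\sum_i\omega_{t,i}(\nu t-\ln\omega_{t,i})\le\frac{n\nu t}{\gamma'}+\frac ne\le\frac n{\gamma'}(1+\nu t).
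$$

Combining the two bounds proves the claim. ∎

*Proof of Theorem 3.6.* Take the rows

$$
z_1=(1,0),\qquad z_2=(a,0),\qquad z_3=(0,1),\qquad z_4=(\zeta,\zeta\theta),
$$

where $0<a<1$ and $0\le\zeta\le a/4$. We choose $a$ first and then $\zeta>0$.

*Step 1: the Newton equations.* Let $f(x)=1/(1+e^x)$ and $h=f(1-f)$. For $x\ge0$, we have $f(x)/h(x)=1+e^{-x}$ and $e^x\le1/h(x)\le4e^x$. At a point $w=(x,y)\ge0$, put

$$
A=f(x)+af(ax),\qquad C=h(x)+a^2h(ax),
$$

$$
X=\zeta\big(f(\langle z_4,w\rangle)-h(\langle z_4,w\rangle)\langle z_4,\Delta\rangle\big).
$$

The Newton equations are $C\Delta_1=A+X$ and $h(y)\Delta_2=f(y)+\theta X$. The bounds on $f$ and $h$ give

$$
1\le A/C\le1+e^{-x}+2ae^x,\qquad aA/C\le1+e^{-ax}. \tag{B.1}
$$

If $X$ were negative, then $\Delta_1<2/a$ and $\Delta_2<2$. This would give $\langle z_4,\Delta\rangle<1$, and so $X\ge0$, a contradiction. Hence $X\ge0$ and $\Delta_1,\Delta_2\ge1$.

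The iterates $w_t=(x_t,y_t)$ thus remain nonnegative, and no margin decreases along a step. Since $h$ decreases on $[0,\infty)$, we have $\varphi''(\alpha)\le D$, and the step $\nu$ is always accepted. In particular $x_t,y_t\ge\nu t$.

Define $R=e^{ax-y}/(\theta a)$. We have $a\Delta_1-1\le e^{-ax}+4Xe^{ax}/a$ and $\Delta_2-1\ge\theta Xe^y$. Together these give

$$
a\Delta_1-1\le e^{-ax}+4R(\Delta_2-1). \tag{B.2}
$$

*Step 2: the delay when $\zeta=0$.* Here $X=0$. Fix an integer $N\ge1$ with $e^{8-\nu N}\le\theta/32$. Let $T$ be the first time at which $x_T>\ln(1/a)$. The increments of $x_t$ are at least $\nu$, so both $\sum_{t<T}\nu e^{-x_t}$ and $\sum_{t<T}\nu ae^{x_t}$ are at most $\nu/(1-e^{-\nu})\le2$. By (B.1),

$$
\ln(1/a)<x_T\le\nu T+6 .
$$

The sequence $\tilde x_t=x_t-\ln(1/a)$ satisfies $\tilde x_{T-1}\le0$ and $\tilde x_{t+1}\le\tilde x_t+2+2e^{\tilde x_t}$. So $\tilde x_{T+N}$ is bounded above in terms of $N$ alone. We can therefore fix $a$ so small that $ax_{T+N}\le1$.

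By (B.1), $ax_{t+1}\le\psi(ax_t)$, where $\psi(v)=v+\nu(1+e^{-v})$ is nondecreasing on $[0,\infty)$. The $l$-th iterate of $\psi$ from $1$ is at least $1+\nu l$, and hence at most $2+\nu l$. For $t\ge T+N$ it follows that

$$
ax_t\le\nu(t-T-N)+2\le\nu t+\ln a+8-\nu N .
$$

Thus $R_t\le1/32$ for all $t\ge T+N$.

*Step 3: the delay persists when $\zeta>0$.* Choose $T_1\ge T+N$ with $\sum_{t\ge T_1}\nu e^{-a\nu t}\le\ln2$. The iterate $w_{T_1}$ is continuous in $\zeta$, so $R_{T_1}\le1/16$ for all small $\zeta>0$. While $R_t\le1/8$, inequality (B.2) gives

$$
\ln R_{t+1}-\ln R_t=\nu(a\Delta_1-\Delta_2)\le\nu e^{-a\nu t}.
$$

By induction, $R_t\le1/8$ for all $t\ge T_1$.

By Theorem 3.2, $\Delta(w_t)\to\bar u\in P$. So (B.2) gives $a\bar u_1-1\le(\bar u_2-1)/2$. If $\bar u_2=1$, then $\langle z_4,\bar u\rangle\le\zeta(1/a+1)<1$, which is impossible. Hence $\bar u_2>1$ and $\bar u_2>a\bar u_1$. It follows that $R_t\to0$, and (B.2) now gives $\bar u_1\le1/a$. The constraint of $z_4$ then forces $\bar u_2\ge(1/\zeta-1/a)/\theta$.

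The smallest margin of $\bar u$ is $1$, and its margins sum to at least $\bar u_2$. The point $(1/\zeta,1)$ lies in $P$, and its margins sum to at most $(1+a)/\zeta+3$. Therefore

$$
\frac{\mathcal M(\bar u)}\gamma\le\theta\,\frac{(1+a)/\zeta+3}{1/\zeta-1/a},
$$

which is less than $2\theta$ for small $\zeta$. ∎

## C Deferred Material from Section 4

### C.1 The Direction of the Gradient

Define

$$
c_t=-e^{\tau_t}Q\nabla\mathcal L(w_t)=\sum_{i\in H^c}e^{\tau_t}p_i(w_t)\,Qz_i .
$$

**Lemma C.1.** *The weights $e^{\tau_t}p_i(w_t)$, for $i\in H^c$, are bounded. The vectors $c_t$ converge to a limit $c_\infty$ with*

$$
\|c_\infty-c_0\|\le\frac{K\nu\|c_0\|}{\ln(2+1/\Gamma(w_0))}.
$$

*Moreover, $c_\infty$ is a combination of the vectors $Qz_i$, $i\in H^c$, with all coefficients positive. In particular $c_\infty\ne0$.*

*Proof.* Fix $t$, and write $\omega_i=e^{\tau_t}p_i(w_t)$ and $\alpha=\alpha_t$. By Lemma A.2(d), the next weights are $\omega_ie^{\alpha r_i-\eta_i}$. By (A.4), $\sum_i\omega_ir_iQz_i=0$. Hence

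$$
c_{t+1}-c_t=\sum_{i\in H^c}\omega_i\big(e^{\alpha r_i-\eta_i}-1-\alpha r_i\big)Qz_i .
$$

Pairing $c_t$ with a fixed point of $P$ shows that $\sum_i\omega_i\le K\|c_t\|$. Since $r$ is bounded,

$$
\|c_{t+1}-c_t\|\le K\alpha_t^2(\rho_t+D_t)\|c_t\|. \tag{C.1}
$$

Let $\ell=\ln(2+1/\Gamma(w_0))$. Proposition 2.1 and Lemmas A.3 and A.4 give $\rho_t+D_t\le K/(\ell+\tau_t)^2$. Since $\alpha_t\le\nu\le1$ and $\ell\ge\ln2$, comparison with an integral gives

$$
\sum_t\alpha_t^2(\rho_t+D_t)\le K\nu/\ell .
$$

With (C.1), this proves boundedness, convergence and the stated estimate.

Now let $u\in V^\perp$ satisfy $Zu\ge0$. Then

$$
\langle c_{t+1},u\rangle\ge e^{-K\alpha D_t}\sum_i\omega_i(1+\alpha r_i)\langle z_i,u\rangle=e^{-K\alpha D_t}\langle c_t,u\rangle .
$$

The line search ensures $\sum_t\alpha_tD_t\le4\Gamma(w_0)$. So $\langle c_\infty-c_0/K,u\rangle\ge0$ for all such $u$. By Farkas' lemma, $c_\infty-c_0/K$ is a nonnegative combination of the $Qz_i$. All coefficients of $c_0$ are positive, which proves the claim about coefficients. Pairing with a point of $P$ shows that $c_\infty\ne0$. ∎

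### C.2 Exponential Sums

Let $B$ have rows $b_i$ and full column rank. For a positive vector $\xi$, put $s=B\,\mathrm{LS}_\xi(\mathbf 1)$ and

$$
\delta(\xi)=\sum_i\xi_is_i^2,\qquad J(\xi)=\inf_v\sum_i\xi_ie^{-\langle b_i,v\rangle},\qquad\Psi(\xi)=\|\xi\|_1-J(\xi).
$$

The normal equations give

$$
\sum_i\xi_ib_i=\sum_i\xi_is_ib_i,\qquad\sum_i\xi_is_i=\delta(\xi). \tag{C.2}
$$

Also, $J(\xi e^{Bv})=J(\xi)$ for every $v$.

**Lemma C.2.** *With $K$ depending only on $B$, we have $\delta(\xi)/K\le\Psi(\xi)\le K\delta(\xi)$. For all positive $\xi,\xi'$ and all integers $N\ge0$,*

$$
J(\xi')\le J(\xi)+e^{-N/K}\|\xi\|_1+e^N\|\xi'-\xi\|_1 . \tag{C.3}
$$

*Proof.* By Lemma A.1 there is $\alpha\in(0,1/2]$, depending only on $B$, with $\alpha\|s\|_\infty\le1$ for every $\xi$. By (C.2),

$$
0\le\Psi(\xi e^{-\alpha s})\le\Psi(\xi)-\alpha\delta(\xi)/2 . \tag{C.4}
$$

This proves the lower bound on $\Psi$.

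The upper bound is proved as in Lemma A.3. The vector $\tilde\pi=\xi(1-s)$ satisfies $B^\top\tilde\pi=0$, and its negative part has mass at most $\delta(\xi)$. The system $B^\top\pi=0$, $0\le\pi\le\tilde\pi_+$ is solved by $0$. Hoffman's bound thus gives a solution with $\|\pi-\tilde\pi\|_1\le K\delta(\xi)$. Since $|\pi_i-\tilde\pi_i|\le K\xi_i$, we get $\sum_i(\pi_i-\xi_i)^2/\xi_i\le K\delta(\xi)$.

Now sum the inequalities $\xi_ie^{-\langle b_i,v\rangle}\ge\pi_i\big(1-\langle b_i,v\rangle-\ln(\pi_i/\xi_i)\big)$, with $0\ln0=0$. The terms involving $v$ cancel, so

$$
\Psi(\xi)\le\sum_i\Big(\xi_i-\pi_i+\pi_i\ln\frac{\pi_i}{\xi_i}\Big)\le\sum_i\frac{(\pi_i-\xi_i)^2}{\xi_i}\le K\delta(\xi).
$$

By this bound and (C.4), the map $\xi\mapsto\xi e^{-\alpha s}$ contracts $\Psi$ by a fixed factor. Applying it $N$ times yields $v$ with $\|Bv\|_\infty\le N$ and $\sum_i\xi_ie^{-\langle b_i,v\rangle}\le J(\xi)+e^{-N/K}\|\xi\|_1$. Using the same $v$ for $\xi'$ proves (C.3). ∎

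### C.3 One Scale at a Time

From here on, $w_0$ and $\nu$ are fixed, and constants may depend on them, except in the proof of part 2 of Theorem 4.2. Call a sequence *negligible* if it is $O(e^{-\epsilon t})$ for some $\epsilon>0$, and write $\mathrm{negl}$ for any such sequence.

A *system* consists of nonzero vectors $b_i$ spanning a Euclidean space $U\ne\{0\}$, numbers $a_i>0$ and $h_i\in\mathbb R$, and a sequence $u_t\in U$. We require that the weights

$$
\omega_{t,i}=a_i\exp\big(th_i-\langle b_i,u_t\rangle\big)
$$

be bounded above, and that

$$
u_{t+1}=u_t+\mathrm{LS}_{\omega_t}(h)+\mathrm{negl}.
$$

**Lemma C.3.** *For every system there are $\kappa\le0$ and a nonzero vector $\bar\omega\ge0$ such that $e^{-\kappa t}\omega_t=\bar\omega+\mathrm{negl}$. If $\kappa<0$, then $\sum_i\bar\omega_ib_i=0$.*

*Proof.* Let $q_t=\omega_t/\|\omega_t\|_1$ and $\Pi_t=B\,\mathrm{LS}_{\omega_t}$. Then $\Pi_t$ is the orthogonal projection onto the range of $B$ in $L^2(q_t)$, and

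$$
\omega_{t+1}=\omega_t\exp(h-\Pi_th+\mathrm{negl}). \tag{C.5}
$$

The exponent is bounded, by Lemma A.1. Hence $\kappa_t=t^{-1}\ln\|\omega_t\|_1$ is bounded and has increments $O(1/t)$. Since the weights are bounded above, $\limsup\kappa_t\le0$.

Say that a vector $g$ *fits* on a nonempty set $I$ if some $v$ satisfies $g_i=\langle b_i,v\rangle$ for all $i\in I$. For $\epsilon>0$, let $I_t=\{i:q_{t,i}\ge e^{-\epsilon t}\}$. We use two observations.

(i) *If a fixed vector $g$ fits on $I_t$, then $\|g-\Pi_tg\|_{L^2(q_t)}=O(e^{-\epsilon t/2})$.* To see this, fix one fitting vector $v_I$ for each of the finitely many sets $I$ on which $g$ fits. The projection approximates $g$ at least as well as $Bv_{I_t}$, whose error is supported outside $I_t$.

(ii) *For each real $\lambda$ and all small enough $\epsilon$, the vector $h-\lambda\mathbf 1$ fits on $I_t$ whenever $t$ is large and $|\kappa_t-\lambda|\le\epsilon$.* Indeed, at such times $|h_i-\lambda-\langle b_i,u_t/t\rangle|\le3\epsilon$ for $i\in I_t$. It suffices to take $3\epsilon$ smaller than each nonzero $\ell_\infty$ distance from $(h-\lambda\mathbf 1)_I$ to the range of $B_I$.

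*Step 1: $\kappa_t$ converges.* For each $I$, the set of $\lambda$ such that $h-\lambda\mathbf 1$ fits on $I$ is empty, a single point, or all of $\mathbb R$. Call $\lambda$ *critical* if it is such a single point for some $I$. There are finitely many critical values.

Suppose $\kappa_t$ does not converge. Choose a noncritical $\lambda$ strictly between its lower and upper limits, so that $\lambda<0$. There are infinitely many $t$ with $\kappa_t\ge\lambda>\kappa_{t+1}$, and $\kappa_t\to\lambda$ along these times. At large such times, (ii) shows that $h-\lambda\mathbf 1$ fits on $I_t$. Since $\lambda$ is not critical, $h$ also fits on $I_t$.

By (i) and (C.5), $\ln\|\omega_{t+1}\|_1-\ln\|\omega_t\|_1\to0$ along these times. Hence

$$
(t+1)(\kappa_{t+1}-\kappa_t)\to-\lambda>0,
$$

which contradicts $\kappa_{t+1}<\kappa_t$. So $\kappa_t$ has a limit $\kappa\le0$.

*Step 2: the rescaled recursion.* Put $\xi_t=e^{-\kappa t}\omega_t$, so that $\|\xi_t\|_1=e^{o(t)}$. Let $g=h-\kappa\mathbf 1$ and $s_t=\Pi_t\mathbf 1$. Then (C.5) becomes

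$$
\xi_{t+1}=\xi_t\exp\big(|\kappa|s_t+g-\Pi_tg+\mathrm{negl}\big).
$$

By (i) and (ii), the sum $\sum_i\xi_{t,i}|g-\Pi_tg|_i$ is negligible. All terms in the exponent are bounded, so

$$
\xi_{t+1}=\xi_te^{|\kappa|s_t}+\mathrm{negl}. \tag{C.6}
$$

If $\kappa=0$, the increments of $\xi_t$ are negligible. The next step proves the same when $\kappa<0$.

*Step 3: the case $\kappa<0$.* Let $\xi_t^+=\xi_te^{|\kappa|s_t}$. Then $J(\xi_t^+)=J(\xi_t)$, and (C.2) gives $\|\xi_t^+\|_1\ge\|\xi_t\|_1+|\kappa|\delta(\xi_t)$.

Write the error in (C.6) as $O(e^{-\epsilon t})$. Apply (C.3) to $\xi_t^+$ and $\xi_{t+1}$, with $N=\lfloor\epsilon t/2\rfloor$. This gives $J(\xi_{t+1})\le J(\xi_t)+\mathrm{negl}$. By Lemma C.2,

$$
\Psi(\xi_{t+1})\ge\Psi(\xi_t)+|\kappa|\delta(\xi_t)-e_t\ge\Lambda\Psi(\xi_t)-e_t ,
$$

where $\Lambda>1$ is a constant and $e_t\ge0$ is negligible. Iterating,

$$
\Psi(\xi_t)\le\Lambda^{-l}\Psi(\xi_{t+l})+\sum_{l'=0}^{l-1}\Lambda^{-l'-1}e_{t+l'} .
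$$

Since $\Psi(\xi_{t+l})\le\|\xi_{t+l}\|_1=e^{o(t+l)}$, the first term vanishes as $l\to\infty$. Thus $\Psi(\xi_t)$ is negligible. So are $\delta(\xi_t)$ and

$$
\sum_i\xi_{t,i}|s_{t,i}|\le\big(\|\xi_t\|_1\delta(\xi_t)\big)^{1/2}.
$$

By (C.6), the increments of $\xi_t$ are negligible. By (C.2), $\sum_i\xi_{t,i}b_i\to0$.

In both cases $\xi_t=\bar\omega+\mathrm{negl}$ for some $\bar\omega\ge0$. The limit is nonzero because $\|\xi_t\|_1=e^{o(t)}$. ∎

### C.4 Proof of Theorem 4.2

*The first system.* By Proposition 2.1, $\alpha_t=\nu$ for large $t$, and $\Gamma(w_t)$ is negligible. By Lemmas A.2(c) and A.3, so are $D_t$, $\sigma_t$ and $(I-Q)w_t-\bar v$. Each $p_{o_j}(w_t)$ therefore converges to a positive limit with negligible error.

Put $u_t=Qw_t$, and for $i\in H^c$ put $b_i=Qz_i$ and $h_i=\nu$. The $b_i$ are nonzero and span $V^\perp$. For suitable constants $a_i>0$,

$$
e^{\tau_t}p_i(w_t)=(1+\mathrm{negl})\,a_i\exp\big(th_i-\langle b_i,u_t\rangle\big).
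$$

These weights are bounded, by Lemma C.1. Equation (A.4) says that $Q\Delta(w_t)$ is the least squares solution for the rows $b_i$, with weights $p_i(w_t)$ and target $\mathbf 1+\mathrm{negl}$. Rescaling all weights by a common factor does not change this solution. By Lemma A.1, we therefore have a system.

*Reducing the dimension.* Given any system, take $\kappa$ and $\bar\omega$ from Lemma C.3. Let $S$ be the support of $\bar\omega$, and let $W=\operatorname{span}\{b_i:i\in S\}\ne\{0\}$. For $i\in S$, taking logarithms shows that $\langle b_i,u_t\rangle$ is an affine function of $t$, up to a negligible error. So the projection of $u_t$ onto $W$ is $tu'+u''+\mathrm{negl}$, for some $u',u''\in W$.

Suppose $W\ne U$. Discard the rows that lie in $W$. Project the remaining rows and $u_t$ onto the orthogonal complement of $W$ in $U$, and set

$$
h_i'=h_i-\langle b_i,u'\rangle,\qquad a_i'=a_ie^{-\langle b_i,u''\rangle}.
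$$

The new weights equal the old ones up to factors $1+\mathrm{negl}$.

The $W$ component of $\mathrm{LS}_{\omega_t}(h)=u_{t+1}-u_t+\mathrm{negl}$ is $u'+\mathrm{negl}$. The other component minimizes the least squares objective with the $W$ component held fixed. The discarded rows play no part in that minimization, so this component is the least squares solution for the projected rows, with target $h'+\mathrm{negl}$. By Lemma A.1, the new data again form a system.

The dimension drops at each stage, so the process ends. Adding up the components gives

$$
w_t=\nu t\,\bar u+\hat w+\mathrm{negl},\qquad\bar u\in V^\perp .
$$

The weight of row $i$ has exponential rate $\nu(1-\langle z_i,\bar u\rangle)$. The weights are bounded, so $\bar u\in P$.

*The face.* Let $S_l$, $\kappa^{(l)}$ and $\bar\omega^{(l)}$ be the objects found at stage $l$. Put $V_1=V$ and $V_{l+1}=V_l+\operatorname{span}\{z_i:i\in S_l\}$. The rows present at stage $l$ are those outside $V_l$, and the last of these spaces is $\mathbb R^d$.

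Since $c_\infty\ne0$, we have $\kappa^{(1)}=0$ and $c_\infty=\sum_{i\in S_1}\bar\omega_i^{(1)}Qz_i$. Also $\langle z_i,\bar u\rangle=1$ on $S_1$. The minimizers of $\langle c_\infty,\cdot\rangle$ over $P$ therefore form the face

$$
F=\{u\in P:\langle z_i,u\rangle=1\text{ for all }i\in S_1\},
$$

which contains $\bar u$. By Lemma C.1, $c_\infty/\|c_\infty\|=\sum_{i\in H^c}\beta_iQz_i$ with all $\beta_i>0$. Every margin is thus bounded on $F$, and so $F$ is bounded.

*The center.* At each stage $l\ge2$ all weights tend to zero, because the rows in $S_1$ have been discarded. Hence $\kappa^{(l)}<0$, and Lemma C.3 gives

$$
\sum_{i\in S_l}\bar\omega_i^{(l)}z_i\in V_l . \tag{C.7}
$$

The rows in $S_l$ have the largest exponential rate at that stage. They therefore attain $\mu_l=\min\{\langle z_i,\bar u\rangle:z_i\notin V_l\}$.

We conclude by the balancing argument used for the nucleolus (Kohlberg, 1971). Let $u\in F$ with $u\ne\bar u$. Then $u-\bar u\perp V_2$. Let $l\ge2$ be the last index with $u-\bar u\perp V_l$. The numbers $\langle z_i,u-\bar u\rangle$, for $i\in S_l$, are not all zero. By (C.7), a positive combination of them vanishes, so one of them is negative.

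Thus $u$ and $\bar u$ have the same margins on the rows in $V_l$. Among the remaining rows, $u$ has a margin below $\mu_l$ and $\bar u$ has none. The sorted margins of $u$ are therefore lexicographically smaller than those of $\bar u$. This proves part 1.

*Small steps.* Let $w_0=0$. Then $c_0=k^{-1}\sum_{i\in H^c}Qz_i$, so on $P$ the function $\langle c_0,\cdot\rangle$ is a fixed positive multiple of the average margin. Lemma C.1 gives $\|c_\infty-c_0\|\le K\nu$, where $K$ depends only on the data.

Let $u^*$ be a vertex of $P$ minimizing $\langle c_0,\cdot\rangle$. Every vertex $u$ of $F$ is one of the finitely many vertices of $P$, and satisfies $\langle c_\infty,u-u^*\rangle\le0$. Hence

$$
\langle c_0,u-u^*\rangle\le\langle c_0-c_\infty,u-u^*\rangle\le K\nu . \tag{C.8}
$$

Since $F$ is bounded, $\bar u$ is a convex combination of such vertices. Its smallest margin is $1$, so

$$
\frac{\mathcal M(\bar u)}\gamma=\frac{\langle c_0,u^*\rangle}{\langle c_0,\bar u\rangle}\ge1-K\nu .
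$$

Choose $\nu_0$ so that, at $\nu=\nu_0$, the right side of (C.8) is smaller than $\langle c_0,u-u^*\rangle$ for every nonoptimal vertex $u$ of $P$. For $\nu\le\nu_0$, every vertex of $F$ is then optimal, and $\mathcal M(\bar u)=\gamma$.

Finally, $\mathcal M$ is invariant under positive scaling and is Lipschitz near $\bar u$. Since $Qw_t/(\nu t)=\bar u+O(1/t)$, we obtain $\mathcal M(Qw_t)=\mathcal M(\bar u)+O(1/t)$. ∎
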